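# Deciding Consistency of Relational Defaults: The Boundary Between Two and Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl gave a probabilistic norm of consistency for propositional databases of defeasible and strict sentences, with a test that is polynomial for Horn clauses. We study the same norm for relational sentences without quantifiers, equality, constants or functions, read as statements about independently chosen individuals.

If defeasible sentences have at most two variables and strict sentences at most three, consistency has a finite criterion and is NP-complete, and entailment is coNP-complete. If defeasible sentences may have three variables, consistency is $\Pi^0_2$-complete. This holds with only unary and binary predicates, and even without strict sentences. Finally, we exhibit one Horn default and one Horn query for which entailment, in the presence of varying strict Horn sentences with three variables, is not recursively enumerable.

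## 1 Introduction

Statements about pairs of individuals can fail in ways that statements about one individual cannot. "Typically, two people chosen at random are of opposite sex" can be true of any particular pair. Yet it describes no population, since at least half of all pairs must agree. On the other hand, "typically, two people chosen at random live in different towns" is quite acceptable. A norm of consistency should reject the first statement and admit the second.

Such a norm was proposed for propositional sentences in [Goldszmidt et al., 89], following [Adams, 75]. A database is consistent if its defeasible sentences, or *defaults*, can all be made arbitrarily probable while its strict sentences remain certain and its antecedents remain possible. Consistency and entailment are then decided by a sequence of satisfiability tests (see also [Lehmann et al., 92] and [Eiter et al., 00]). The definition applies equally to relational sentences under the statistical reading of [Halpern, 90] and [Bacchus et al., 96]. The question is whether exceptions can still be told from contradictions by a mechanical test.

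The known negative results use large languages or large formulas. Those for first-order probability logic allow quantifiers and numerical terms [Abadi et al., 94], and those of [Hatami et al., 11] use linear combinations of graph densities. The closest is [Chen, 26], which proves it undecidable whether the homomorphism density of one graph always dominates that of another. By taking powers of a counterexample, this already makes consistency undecidable when a sentence may have as many variables as those graphs have vertices. It leaves open the short rules found in knowledge bases. On the positive side, [Friedman et al., 00] completely axiomatize statistical conditionals interpreted by plausibility measures, which need not arise from independent sampling.

This paper determines the exact number of variables at which the test is lost. Defaults with two variables are no harder than propositional ones, even alongside strict rules with three variables, such as transitivity. With three variables in the defaults, neither consistency nor inconsistency has a complete effective proof system. For entailment, the failure occurs already with Horn sentences and a single default.

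Section 2 fixes the definitions. Section 3 states the results for three variables, and section 4 gives the criterion and procedure for two. Examples follow in section 5 and open questions in section 6. The proofs are collected in the appendix.

## 2 Notation and Preliminary Definitions

A *formula* is a boolean combination of atoms $R(x_1,\dots,x_k)$ whose arguments are variables. There are no quantifiers, constants, function symbols or equality. From formulas $\phi,\psi$ we form the defeasible sentence $\phi\to\psi$ and the strict sentence $\phi\Rightarrow\psi$. Material implication is written $\supset$. A *database* is a finite non-empty set $X=D\cup S$, where $D$ holds the defeasible sentences and $S$ the strict ones.

The *width* of a sentence is the number of distinct variables in it. A sentence is *Horn* if its antecedent is a conjunction of atoms, possibly $True$, and its consequent is a Horn clause. A tuple *verifies* a sentence if it satisfies $\phi\wedge\psi$, and *falsifies* it if it satisfies $\phi\wedge\neg\psi$.

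**Definition 1** (*Population*). A population is a finite relational structure with a probability function $\mu$ that is positive on every individual. $P(\phi)$ is the probability that $\phi$ holds when its variables are drawn independently from $\mu$. A sentence with antecedent $\phi$ and consequent $\psi$ has probability $P(\phi\wedge\psi)/P(\phi)$. The population is *proper* for the sentence if $P(\phi)>0$.

**Definition 2** (*p-consistency*). An *$\varepsilon$-model* of $X$ is a population, proper for all sentences of $X$, in which $P(d)\ge1-\varepsilon$ for $d\in D$ and $P(s)=1$ for $s\in S$. The database is *p-consistent* if it has an $\varepsilon$-model for every $\varepsilon>0$.

**Definition 3** (*p-entailment*). A p-consistent $X$ *p-entails* a default $q$ if for every $\gamma>0$ there is a $\delta>0$ such that $P(q)\ge1-\gamma$ in all $\delta$-models of $X$ that are proper for $q$.

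For sentences of width one these are the notions of [Goldszmidt et al., 89]. That paper also requires the antecedent of a query to be possible, which is the case in all our lower bounds. Nothing changes if we insist on uniform $\mu$, or admit infinite measurable populations in which no tuple falsifies a strict sentence. Indeed, a large random sample is a uniform finite population with nearly the same probabilities.

We write $\beta\ll\alpha$ for the default $\alpha\vee\beta\to\neg\beta$. For $\varepsilon\le1/2$, each of its $\varepsilon$-models satisfies

$$P(\alpha)>0,\qquad P(\beta)\le2\varepsilon P(\alpha). \tag{1}$$

Conversely, a population with $P(\alpha)>0$ and $P(\beta)\le\varepsilon P(\alpha)$ is an $\varepsilon$-model of it.

## 3 Consistency and Entailment with Three Variables

Let $\chi$ abbreviate $C(x,y)\wedge C(x,z)$, and let $\omega$ abbreviate $Up(y,z)\vee Up(z,y)$. Let $D_4$ consist of the defaults

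$$\begin{aligned}
\chi&\ll U(x), & U(x)\wedge V(y)&\ll E(x,y)\wedge F(x,z),\\
W(x)&\ll V(x)\wedge V(y), & \chi\wedge\neg\omega&\ll U(x)\wedge W(y)\wedge W(z).
\end{aligned}$$

**Theorem 1** For databases of width at most three with unary and binary predicates, p-consistency is $\Pi^0_2$-complete. It remains so when $D=D_4$ and all strict sentences are Horn.

Thus consistency is as hard as deciding whether a Turing machine accepts infinitely many inputs. Neither the consistent nor the inconsistent databases can be enumerated. In particular, no computable value $\varepsilon(X)$ is small enough that an $\varepsilon(X)$-model always certifies consistency. The strict sentences are not responsible for this:

**Theorem 2** For databases of width at most three with unary and binary predicates, p-consistency remains $\Pi^0_2$-complete when $S$ is empty and $|D|=7$.

Entailment needs separate treatment, because its propositional reduction to consistency fails for relations (Example 2).

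**Theorem 3** Let $q$ be the Horn default $\chi\to\neg Step(y,z)$. Let $S$ range over finite sets of strict Horn sentences of width at most three with binary predicates.

1. Whether the Horn database $S\cup\{\chi\to N(y,z)\}$ p-entails $q$ is $\Pi^0_1$-hard, hence not recursively enumerable.
2. Whether $S\cup\{\chi\to\omega\}$ p-entails $q$ is $\Sigma^0_2$-hard.

Both reductions produce only p-consistent databases.

The usual ways of encoding a computation require every individual to have a successor. Our language cannot say this, and a random half of a large population satisfies essentially the same defaults as the whole. Defaults can, however, force some part of a population to keep branching, so that it contains an endless walk. Strict rules then compute on the *lengths* of segments of this walk, and forbid a repetition while the computation continues. Since populations are finite, the computation must reach a stopping point. Conversely, if it does, graphs without short cycles provide models. For Theorem 1, an ordering of the individuals pushes the stopping point ever later as $\varepsilon$ decreases.

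## 4 An Effective Procedure for Two-Variable Defaults

In this section defaults and queries have width at most two, and strict sentences have width at most three. Predicates may have any arity.

A *$k$-type* is a truth assignment to the atoms obtained from those of $X$ (and of the query, if any) by substituting variables from $x_1,\dots,x_k$, with repetitions allowed. A 3-type verifies or falsifies a strict sentence if it does so under some such substitution. A 2-type verifies or falsifies a default if it does so with $(x,y)$ replaced by $(x_1,x_2)$ or by $(x_2,x_1)$.

**Definition 4** (*Template*). A template of size $n$ consists of 2-types $\tau_{ij}$ and 3-types $\sigma_{ijk}$, for $1\le i\le j\le k\le n$, such that:

1. The restrictions of $\sigma_{ijk}$ to $(x_1,x_2)$, $(x_1,x_3)$ and $(x_2,x_3)$ are $\tau_{ij}$, $\tau_{ik}$ and $\tau_{jk}$.
2. Each strict sentence is verified by some $\sigma_{ijk}$ and falsified by none.

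A template describes $n$ kinds of individuals, with $\tau_{ii}$ relating two individuals of the same kind. Given real *ranks* $r_1,\dots,r_n$, put

$$v(d)=\min\{r_i+r_j:\tau_{ij}\text{ verifies }d\},\qquad f(d)=\min\{r_i+r_j:\tau_{ij}\text{ falsifies }d\},$$

where an empty minimum is $\infty$.

**Definition 5** (*Confirmation*). A ranked template *confirms* $X$ if $v(d)<f(d)$ for all $d\in D$.

**Theorem 4** Let the defaults of $X$ and the query $q$ have width at most two, and the strict sentences width at most three.

1. $X$ is p-consistent if and only if some ranked template confirms it.
2. A p-consistent $X$ fails to p-entail $q$ if and only if some ranked template confirms $X$ and has $f(q)<\infty$ and $f(q)\le v(q)$.

In both cases a template of size at most $2|D|+3|S|+2$ suffices.

The resulting procedure has two phases. First choose a template and, for each default $d$, a type $\tau_{ij}$ verifying it. Then solve the linear inequalities $r_k+r_l\ge r_i+r_j+1$, one for each $\tau_{kl}$ falsifying $d$. To refute an entailment, also choose a type $\tau_{ij}$ falsifying $q$, and add $r_k+r_l\ge r_i+r_j$ for each $\tau_{kl}$ verifying $q$.

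**Theorem 5** Under the width restrictions of Theorem 4, p-consistency is NP-complete, and p-entailment from p-consistent databases is coNP-complete.

## 5 Examples

**Example 1** On *admirers* and *rivals*.

1. $Likes(x,z)\wedge Likes(y,z)\Rightarrow Rival(x,y)$ ("those who like the same person are rivals")
2. $Likes(z,x)\wedge Likes(z,y)\Rightarrow Rival(x,y)$ ("so are those liked by the same person")
3. $Rival(x,y)\ll Likes(x,y)$ ("rivalry is much rarer than liking")

If each atom is read as a propositional variable, this database is consistent. Relationally it is not. If $\tau_{ij}$ verifies (3), then $\sigma_{iij}$ and $\sigma_{ijj}$ force both $\tau_{ii}$ and $\tau_{jj}$ to falsify (3). We would need $r_i+r_j<2r_i$ and $r_i+r_j<2r_j$, which is impossible.

Removing (2) restores consistency. Let a rare kind of rank 1 like a common kind of rank 0, and let rivalry hold only within the rare kind. Sentence (3) then has $v=1$ and $f=2$.

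**Example 2** On *elders*.

Let $X$ contain only $Older(x,y)\Rightarrow\neg Older(y,x)$. Adding $True\to Older(x,y)$ makes it inconsistent, since $P(Older(x,y))\le1/2$. In the propositional theory this would show that $True\to\neg Older(x,y)$ is entailed. Here it is not. The template with one linearly ordered kind has $f=v$ for this query, reflecting the fact that nearly half of all pairs can falsify it.

## 6 Conclusions

For the relational language considered here, the probabilistic norm of consistency retains its propositional complexity for two-variable defaults over three-variable strict rules. A third variable in the defaults makes consistency as hard as it is at unrestricted width. At width three, the Horn restriction does not even give entailment a complete effective calculus.

We leave open the consistency of wholly Horn databases of width three, the case of two-variable defaults with wider strict rules, and the exact degree of entailment at width three.

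## Acknowledgments

The semantics is due to [Adams, 75] and [Goldszmidt et al., 89], and the use of ranks follows [Pearl, 90]. Templates adapt the homogeneous models of [Ramsey, 30]. Computation with sets of lengths comes from [Jeż et al., 10]. The use of increasing walks was suggested by [Graham et al., 73], and the level sets in Lemma 1 by the usual proof of the Gallai–Roy theorem.

## A Appendix: Theorems and Proofs

### A.1 Three variables

An *additive system* is a finite list of conditions on unknown sets of positive integers, each of the form

$$1\in A,\qquad A'+A''\subseteq A,\qquad\text{or}\qquad A'\cap A''\subseteq A.$$

Here $+$ denotes the set of sums. We identify each unknown with its value in the least solution. One unknown, $G$, is distinguished. A *gap* is a positive integer outside $G$.

**Fact** From a deterministic Turing machine one can compute an additive system with exactly as many gaps as the machine has accepted inputs.

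This follows from the theorem of [Jeż et al., 10]: if a trellis automaton recognizes a language of base-$k$ numerals without leading zeros, one can construct a conjunctive grammar generating exactly the words $a^m$ for which the numeral of $m$ is in that language.

To apply it, write the accepting computations of the machine, one per accepted input, with non-zero digits. They form an intersection of two linear context-free languages [Baker et al., 74]. Trellis automata recognize linear languages and are effectively closed under boolean operations [Okhotin, 04]. The theorem therefore applies to the numerals that are *not* accepting computations. In binary normal form [Okhotin, 01], the grammar has rules $A\to a$ and $A\to A'_1A''_1\,\&\cdots\&\,A'_lA''_l$. Naming the sums and partial intersections gives the additive system.

Consequently, having no gap is $\Pi^0_1$-hard, and having infinitely many gaps is $\Pi^0_2$-hard.

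Given an additive system, take a new binary predicate for each unknown. Let $\Theta$ consist of the following Horn clauses in three variables.

- **(a)** $E$ and $F$ are reflexive, symmetric, transitive and contained in $C$. The relation $N$ is symmetric and contains $Up$.
- **(b)** $E(x,y)\wedge N(x,y)\wedge F(y,z)\wedge N(y,z)\supset Step(x,z)$.
- **(c)** $\chi\wedge Step(y,z)\supset E(x,y)$ and $\chi\wedge Step(y,z)\supset F(x,z)$.
- **(d)** $E(x,y)\wedge Up(x,y)\wedge F(y,z)\wedge Up(y,z)\supset Rise(x,z)$, and $Rise$ is transitive.
- **(e)** $Step$ and $Rise$ are contained in $Live$, and $\neg Live(x,x)$.
- **(f)** $Step(x,y)\wedge Live(y,z)\wedge Live(x,z)\supset Go(y,z)$.
- **(g)** $G(x,y)\supset Go(x,y)$ and $Go(x,y)\wedge Step(y,z)\supset Live(x,z)$.
- **(h)** For each condition of the system, according to its form:
  - $Step(x,y)\supset A(x,y)$,
  - $A'(x,y)\wedge A''(y,z)\wedge Live(x,z)\supset A(x,z)$,
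  - $A'(x,y)\wedge A''(x,y)\supset A(x,y)$.

Let $S_\Theta=\{True\Rightarrow\theta:\theta\in\Theta\}$. These sentences are always proper, and have probability one exactly when $\Theta$ holds of all tuples.

For a binary relation $R$, let $\bar R$ be its union with its converse. Define

$$t=P\big(E(x,y)\wedge F(x,z)\big),\qquad c=P(\chi),\qquad b(R)=P\big(\chi\wedge\neg\bar R(y,z)\big).$$

**Lemma 1** Let $E,F\subseteq C$ be equivalence relations on a population, $R$ any binary relation, and $n\ge0$. If $t^4>(4n+2)^4\,b(R)\,c^3$, there is an infinite sequence $e_0,e_1,\dots$ whose consecutive pairs lie alternately in $E\cap\bar R$ and $F\cap\bar R$, starting with $E$, and whose first $2n$ consecutive pairs lie in $R$.

**Proof** Write $b=b(R)$. Call a set $Z$ *$E$-thin* if no two of its members, equal or not, are related by $E\cap\bar R$. Define *$F$-thin* likewise. Let $m_E(a)$ and $m_F(a)$ be the measures of the two classes of $a$, so that $t=\sum_a\mu(a)m_E(a)m_F(a)$.

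Let $Z$ be $E$-thin, and let $K$ range over the $E$-classes. By the Cauchy–Schwarz inequality,

$$\sum_{a\in Z}\mu(a)m_E(a)^2=\sum_K\mu(K\cap Z)\mu(K)^2\le\Big(\sum_K\mu(K\cap Z)^2\mu(K)\Big)^{1/2}\Big(\sum_K\mu(K)^3\Big)^{1/2}\le(bc)^{1/2}.$$

The last step uses that $x\in K$ and $y,z\in K\cap Z$ satisfy $\chi\wedge\neg\bar R(y,z)$, and that any $x,y,z\in K$ satisfy $\chi$. Also $\sum_a\mu(a)m_F(a)^2\le c$. By Cauchy–Schwarz again, $Z$ contributes at most $b^{1/4}c^{3/4}$ to $t$. The same bound holds for $F$-thin sets. Hence the population cannot be covered by $4n+2$ thin sets.

Repeatedly delete an individual that has no $(E\cap\bar R)$-neighbor, or no $(F\cap\bar R)$-neighbor, among those remaining. Those deleted for the first reason form an $E$-thin set, and the others form an $F$-thin set. Call what remains the *core*. It is non-empty, and any alternating walk in it can be continued forever. This settles $n=0$.

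Let $n\ge1$. For $a$ in the core, let $g_E(a)$ and $g_F(a)$ be the suprema of the lengths of alternating walks in the core that start at $a$, use only pairs of $R$, and begin with $E$ and $F$ respectively. We are done if some $g_E(a)\ge2n$. Otherwise the core is covered by the $4n$ sets

$$\{a:g_E(a)=k\le g_F(a)\},\qquad\{a:g_F(a)=k<g_E(a)\},\qquad 0\le k<2n.$$

If $(a,a')\in E\cap R$, then $g_E(a)\ge1+g_F(a')$. So the sets of the first family are $E$-thin. Symmetrically, those of the second are $F$-thin. With the two deleted sets, this gives a cover by $4n+2$ thin sets, a contradiction. ∎

**Lemma 2** Let a population satisfy $\Theta$.

1. If there are no gaps, then $t^4\le16\,b(N)\,c^3$.
2. If $n\ge1$ and all gaps are smaller than $n$, then $t^4\le(4n+2)^4\,b(Up)\,c^3$.

**Proof** Suppose not. Apply Lemma 1, with $R=N$ and $n=0$ in the first case, and with $R=Up$ in the second. Put $a_i=e_{2i}$. By (a), (b) and (d), we have $Step(a_i,a_{i+1})$ for all $i$, and $Rise(a_0,a_m)$ for $1\le m\le n$.

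We show by induction on $m\ge1$ that $Live(a_i,a_{i+m})$ holds for all $i$. For $m=1$ this is (e). Assume it for all lengths up to $m$.

Case 1: $m<n$. By (e), $Live(a_0,a_{m+1})$ holds. If $Live(a_i,a_{i+m+1})$ holds, then (f) and the hypothesis give $Go(a_{i+1},a_{i+m+1})$. Then (g) gives $Live(a_{i+1},a_{i+m+2})$. Induction on $i$ completes this case.

Case 2: $m\ge n$. Then $m\in G$, and this membership has a derivation in the additive system using only numbers at most $m$. By (h) and the hypothesis, each membership $l\in A$ in the derivation yields $A(a_i,a_{i+l})$ for all $i$. Thus $G(a_i,a_{i+m})$ holds, and (g) gives $Live(a_i,a_{i+m+1})$.

The population is finite, so $a_i=a_j$ for some $i<j$. This contradicts $\neg Live(x,x)$. ∎

**Lemma 3** Let $r$ be a gap and $\Delta\ge2$. There is a uniform population of some size $M\ge\Delta^2$ that satisfies $\Theta$ and has

$$t=\frac{\Delta^2}{M^2},\quad c=\frac{(2\Delta-1)^2}{M^2},\quad b(N)=\frac{2\Delta-1}{M^2},\quad P\big(\chi\wedge Step(y,z)\big)=\frac{(\Delta-1)^2}{M^2}.$$

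If $r\ge\Delta$, we may also require $b(Up)=b(N)$.

**Proof** Finite $\Delta$-regular graphs of arbitrarily large girth exist [Erdős et al., 63]. Passing to a double cover, take a bipartite one of girth greater than $8r+2$. The individuals are its edges.

Let $E$ mean "same left endpoint" and $F$ "same right endpoint". Let $C=E\cup F$, and let $N$ be distinctness. Let $Step$ be the least relation satisfying (b). If $Step(y,z)$ holds, then $y$ and $z$ are disjoint edges, and a third edge joins the left end of $y$ to the right end of $z$. As there is no 4-cycle, it is the only edge meeting both. This proves (c). The four probabilities follow by counting the choices of $y,z$ for each $x$.

A pair $(x,z)$ in the $m$-fold composition $Step^m$ gives a non-backtracking walk with $2m+1$ edges from the right end of $x$ to the left end of $z$. By the girth bound,

$$Step^0,\ Step^1,\ \dots,\ Step^{2r}\quad\text{are pairwise disjoint.}\tag{2}$$

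Interpret $Live$, $Go$ and each predicate $A$, respectively, as

$$\bigcup_{1\le m\le r}Step^m,\qquad\bigcup_{1\le m<r}Step^m,\qquad\bigcup_{m\in A,\ m\le r}Step^m.$$

By (2), $Live$ is irreflexive, and a pair of $Step^m$ with $1\le m\le2r$ lies in $Live$ only if $m\le r$. This gives (f) and the sum clauses of (h). The intersection clauses also follow from (2), and the clauses for $1\in A$ are immediate. Clause (g) holds because $r\notin G$. Taking $Up$ and $Rise$ empty satisfies the remaining clauses.

If $r\ge\Delta$, properly color the edges with $\Delta$ colors, using König's theorem. Let $Up$ instead be a strict linear order refining the order of the colors, and let $Rise$ be the least relation satisfying (d). Colors increase strictly along an alternating $Up$-walk. Each pair of $Rise$ therefore lies in some $Step^m$ with $1\le m<\Delta$, and hence in $Live$. Finally $\overline{Up}=N$. ∎

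**Theorem 1** For databases of width at most three with unary and binary predicates, p-consistency is $\Pi^0_2$-complete. It remains so when $D=D_4$ and all strict sentences are Horn.

**Proof** A small change of $\mu$ turns an $(\varepsilon/2)$-model into an $\varepsilon$-model with rational weights, and such a model can be checked effectively. So p-consistency is in $\Pi^0_2$ at every width. We show that $D_4\cup S_\Theta$ is p-consistent if and only if there are infinitely many gaps. Let $u,v,w$ be the probabilities of $U(x),V(x),W(x)$.

**Proof of the *only if* part:** By (1), an $\varepsilon$-model with $\varepsilon\le1/2$ has $t,u,v,w>0$ and

$$c\le2\varepsilon u,\qquad uv\le2\varepsilon t,\qquad w\le2\varepsilon v^2,\qquad b(Up)\le2\varepsilon uw^2.\tag{3}$$

Therefore

$$b(Up)\,c^3\le(2\varepsilon)^4u^4w^2\le(2\varepsilon)^6(uv)^4\le(2\varepsilon)^{10}t^4.$$

If there are finitely many gaps, this contradicts Lemma 2 for small $\varepsilon$.

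**Proof of the *if* part:** Given an integer $k\ge2$, apply Lemma 3 with $\Delta=k^{10}$ and a gap $r\ge\Delta$. Then $c\le4t$, $b(Up)\le2t/\Delta$ and $kt<1$. Split each individual into eight weighted copies, indistinguishable by the binary predicates, so as to give $U,V,W$ the probabilities

$$u=kt,\qquad v=k^{-2},\qquad w=k^{-5}.$$

Since $\Theta$ contains no equality, it still holds. The ratios $c/u$, $uv/t$, $w/v^2$ and $b(Up)/(uw^2)$ are at most $4/k$, $1/k$, $1/k$ and $2/k$. We have a $(4/k)$-model. ∎

**Theorem 2** For databases of width at most three with unary and binary predicates, p-consistency remains $\Pi^0_2$-complete when $S$ is empty and $|D|=7$.

**Proof** Let $Bad(x,y,z)$ be the formula saying that some clause of $\Theta$ fails under some substitution of variables from $x,y,z$. With new unary predicates $Y,Z$, add to $D_4$ the defaults

$$Y(x)\ll U(x)\wedge W(y)\wedge W(z),\qquad Z(x)\ll Y(x)\wedge Y(y),\qquad Bad\ll Z(x)\wedge Z(y)\wedge Z(z).$$

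If there are infinitely many gaps, the models of Theorem 1 have $P(Bad)=0$. We extend them by giving $Y$, and then $Z$, a small enough positive probability.

Conversely, take an $\varepsilon$-model with $\varepsilon$ small, and put $\eta=P(Y(x))>0$. Besides (3), we have

$$\eta\le2\varepsilon uw^2,\qquad P(Bad)\le(2\varepsilon)^4\eta^6.$$

Draw $M=\lceil\eta^{-2}\rceil\ge3$ individuals independently, and regard them as a uniform population, treating repeated draws as copies. This sample violates $\Theta$ with probability at most $M^3P(Bad)\le8(2\varepsilon)^4$.

For a formula in three variables, the sample frequency has mean within $3/M$ of the true probability. Its variance is at most $9/M$, since disjoint triples of draws are independent. By Chebyshev's inequality, it errs by more than $15\eta$ with probability at most $1/16$. Hence some sample satisfies $\Theta$ and has values $\hat t,\hat c,\hat b$ within $15\eta$ of $t,c,b(Up)$. For small $\varepsilon$, (3) gives

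$$\hat c\le32\varepsilon u,\qquad\hat b\le32\varepsilon uw^2\le32\varepsilon uv^4,\qquad\hat t\ge\frac{uv}{2\varepsilon}-30\varepsilon uv\ge uv.$$

Thus $\hat b\,\hat c^3\le(32\varepsilon)^4\,\hat t^4$. If this is possible for arbitrarily small $\varepsilon$, Lemma 2 shows that there are infinitely many gaps. ∎

**Theorem 3** For strict Horn sets $S$ of width at most three with binary predicates, p-entailment of $q=(\chi\to\neg Step(y,z))$ is $\Pi^0_1$-hard from $S\cup\{\chi\to N(y,z)\}$ and $\Sigma^0_2$-hard from $S\cup\{\chi\to\omega\}$, even when these databases are known to be p-consistent.

**Proof** Take $S=S_\Theta$. On $M$ equally likely individuals, let $E$ and $C$ be universal, $F$ the identity, $N$ distinctness, $Up$ a strict linear order, and all other relations empty. This is a $(1/M)$-model of both databases and is proper for $q$. So both are p-consistent.

By (c), $1-P(q)\le t/c$. A $\delta$-model of the first database has $b(N)\le\delta c$. If there are no gaps, Lemma 2 gives $1-P(q)\le2\delta^{1/4}$, so $q$ is p-entailed. If there is a gap, Lemma 3 gives a $1/(2\Delta-1)$-model with

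$$1-P(q)=\frac{(\Delta-1)^2}{(2\Delta-1)^2}\ge\frac19$$

for every $\Delta\ge2$, so $q$ is not p-entailed.

A $\delta$-model of the second database has $b(Up)\le\delta c$. If all gaps are smaller than $n$, then $1-P(q)\le(4n+2)\delta^{1/4}$. If there are infinitely many gaps, Lemma 3 with $r\ge\Delta$ gives the same counterexamples as before. Thus $q$ is p-entailed exactly when there are finitely many gaps. ∎

### A.2 Two-variable defaults

Write $tp(a,a')$ for the 2-type of a pair of individuals, and $P(\tau)$ for the probability that a random pair has type $\tau$. If $T$ is the number of 2-types, then

$$\sum_{a,a'}\frac{\mu(a)\mu(a')}{P(tp(a,a'))}\le T.\tag{4}$$

**Lemma 4** Fix $X$ and $q$ as in Theorem 4, and formulas $\alpha_1(x,y),\dots,\alpha_m(x,y)$ built from their atoms. Put $n=2m+3|S|$. There is a constant $B$, independent of the population, with the following property. Suppose a population is proper for $S$, gives its sentences probability one, and has $p_j=P(\alpha_j)>0$ for all $j$. Then there are a template of size $n$ and positive numbers $w_1,\dots,w_n$ such that:

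1. $\tau_{2j-1,2j}$ satisfies $\alpha_j(x_1,x_2)$, and $w_{2j-1}w_{2j}=p_j$, for $j\le m$.
2. $w_iw_k\le B^2P(\tau_{ik})$ for all $i\le k$.

**Proof** Fix $a_{2m+1},\dots,a_n$ to be a list of triples verifying the strict sentences. Independently for each $j\le m$, draw $(a_{2j-1},a_{2j})$ from $\mu\times\mu$ conditioned on $\alpha_j$.

For $i\in\{2j-1,2j\}$, let $i^*$ be the other index and put $p(i)=p_j$. Let $h_i(a)$ be the measure of the individuals that complete $a$, placed in position $i$, to a pair satisfying $\alpha_j$. Then $a_i$ has distribution $\mu(a)h_i(a)/p(i)$. Put

$$g_i=\frac{p(i)}{h_i(a_i)},\qquad s_i=\frac{h_i(a_i)\,h_{i^*}(a_{i^*})}{p(i)},\qquad w_i=g_i\sqrt{s_i}.$$

Thus $w_i^2=p(i)h_{i^*}(a_{i^*})/h_i(a_i)$ and $w_iw_{i^*}=p(i)$.

For each $i\le2m$, put $a_i^0=a_i$. Draw $a_i^1,\dots,a_i^L$ independently from the conditional distribution of $a_i$ given the other $a_k$. Color each $a_i^l$ by its list of types $tp(a_i^l,a_k)$, $k\ne i$. There are at most $T^n$ colors.

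Choose $Q$, by Ramsey's theorem, so that every $T$-coloring of the pairs from $Q$ points has a monochromatic triangle. Call an index $l$ *bad* if fewer than $Q$ of $a_i^0,\dots,a_i^L$ have the color of $a_i^l$ and an $h_i$-value at most $h_i(a_i^l)$. Each color has fewer than $Q$ bad indices. By exchangeability, $0$ is bad with probability at most $QT^n/(L+1)$. Fix $L$ so large that, with probability greater than $1/2$, the index $0$ is bad for no $i$.

Consider the random variables

$$s_i,\qquad\frac{p(i)}{P(tp(a_i,a_{i^*}))},\qquad\frac{g_ig_k}{P(tp(a_i,a_k))},\qquad\frac{p(i)\,h_{i^*}(a_{i^*})}{h_i(a_i^l)\,P(tp(a_i^l,a_i^{l'}))},\tag{5}$$

where $i,k\le2m$, $k\notin\{i,i^*\}$ and $l\ne l'$. Each has expectation at most $T$:

- The first has expectation at most $p(i)^{-2}\sum_{a,e}\mu(a)h_i(a)\mu(e)h_{i^*}(e)=1$.
- For the second and third, inserting the distributions leaves a partial sum of (4).
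- For the fourth, a possible value $(a,e,a')$ of $(a_i^l,a_{i^*},a_i^{l'})$ has probability $\mu(a)\mu(e)\mu(a')/(p(i)h_{i^*}(e))$. For fixed $a,a'$, the possible $e$ have total measure at most $h_i(a)$. So (4) applies again.

By Markov's inequality, for a suitable constant $B\ge1$ all the variables (5) are at most $B$ with probability greater than $1/2$. Fix an outcome for which this holds and $0$ is never bad.

For $i<k$, put $\tau_{ik}=tp(a_i,a_k)$. For $i\le2m$, the choice of $Q$ gives $l<l'<l''$ such that:

- $a_i^l,a_i^{l'},a_i^{l''}$ have the color of $a_i$ and $h_i$-values at most $h_i(a_i)$;
- their three increasing pairs have a common type, which we take as $\tau_{ii}$.

Call these three individuals the *representatives* of $i$. For $i>2m$, use $a_i$ three times and put $\tau_{ii}=tp(a_i,a_i)$.

To define $\sigma_{ijk}$, take $a_i$ for an index occurring once, and the first two or all three representatives for a repeated index. Let $\sigma_{ijk}$ be the type of the resulting triple. The colors ensure the required restrictions. No triple of the population falsifies a strict sentence, and the fixed triples verify them all. We therefore have a template, and it satisfies assertion 1.

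For indices up to $2m$, assertion 2 follows from (5). Use the second variable when $k=i^*$, the fourth when $k=i$, and the first and third otherwise. Finally, every $\tau_{ik}$ occurs in the population, so $P(\tau_{ik})>0$. Sufficiently small positive $w_{2m+1},\dots,w_n$ satisfy the remaining inequalities. ∎

**Theorem 4** Let defaults and queries have width at most two, and strict sentences width at most three. Then $X$ is p-consistent if and only if a ranked template confirms it. A p-consistent $X$ fails to p-entail $q$ if and only if a confirming ranked template has $f(q)<\infty$ and $f(q)\le v(q)$. Size at most $2|D|+3|S|+2$ suffices.

**Proof of the *if* part:** Take $M\ge3$ individuals of each kind, and order them all so that the kinds appear in increasing order. Give each increasing triple of kinds $i,j,k$ the type $\sigma_{ijk}$.

These assignments agree on shared pairs by Definition 4. They also agree on shared individuals. Indeed, $\sigma_{iii}$ makes the two ends of $\tau_{ii}$ have the same 1-type, and $\sigma_{iij}$ and $\sigma_{ijj}$ transfer these 1-types to the ends of $\tau_{ij}$. Set all unassigned atoms false. Every strict sentence is then verified somewhere and falsified nowhere.

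For $0<\rho<1$, give kind $i$ a total weight proportional to $\rho^{r_i}$, spread evenly. Choose $M$ so large, depending on $\rho$, that pairs of equal individuals are negligible. After division by a common normalizing factor, the probabilities of verifying and falsifying a default $d$ are within constant factors of $\rho^{v(d)}$ and $\rho^{f(d)}$, up to an arbitrarily small error. Here $\rho^\infty=0$, and the constants depend only on the template.

As $\rho\to0$, we obtain $P(d)\to1$ for every $d\in D$. If $f(q)$ is finite and at most $v(q)$, these populations are proper for $q$, and $1-P(q)$ stays bounded away from zero.

**Proof of the *only if* part:** Let $\alpha_j$ say that the $j$th default $d_j$ is verified. Apply Lemma 4 to a $\delta$-model with $\delta\le1/2$, and put $r_i=-\log w_i$. If $\tau_{ik}$ falsifies $d_j$, in either order of its variables, then $P(\tau_{ik})\le2\delta p_j$. Therefore

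$$r_i+r_k-r_{2j-1}-r_{2j}\ge\lambda,\qquad\text{where }\lambda=-\log(2\delta B^2).\tag{6}$$

For small $\delta$ we have $\lambda>0$, and the ranked template confirms $X$.

Now suppose $q$ is not p-entailed. For some $\gamma>0$ there are $\delta$-models with $P(q)<1-\gamma$ and $\delta$ arbitrarily small. Add a last formula $\alpha_m$ saying that $q$ is falsified. If $\tau_{ik}$ verifies $q$, then $P(\tau_{ik})\le p_m/\gamma$. So, besides (6), we have

$$r_i+r_k-r_{2m-1}-r_{2m}\ge-\log(B^2/\gamma).\tag{7}$$

There are finitely many templates of this size, so one of them serves for a sequence $\delta\to0$. Dividing the ranks by $\lambda$, we can solve (6) with right side $1$ together with (7) with a right side tending to $0$. The right sides for which a fixed finite system of weak linear inequalities is solvable form a closed polyhedron. Hence the limiting system has a solution. This solution confirms $X$ and gives $f(q)\le r_{2m-1}+r_{2m}\le v(q)$. ∎

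**Theorem 5** Under the width restrictions of Theorem 4, p-consistency is NP-complete, and p-entailment from p-consistent databases is coNP-complete.

**Proof** Each atom or sentence has at most 27 instances in three variables. A template of the size given by Theorem 4 can therefore be guessed and checked in polynomial time. The conditions on ranks are homogeneous, so their strict inequalities can be scaled to have margin $1$. The linear programs of section 4 thus place consistency and non-entailment in NP.

For hardness, read a propositional formula as a formula $\psi(x)$ in unary predicates. It is satisfiable if and only if $\{True\to\psi(x)\}$ is p-consistent. It is valid if and only if $\{True\to True\}$ p-entails $True\to\psi(x)$. ∎
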